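# EXACT GENERATION FROM INDEPENDENT UPDATES IN MASKED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion draws the tokens of each step independently, and so loses the dependence among them. The output distribution, however, averages over all reveal histories. We ask whether the errors of different histories can be made to cancel exactly, using an ordinary mask token and a number of steps that does not grow with the length. We prove that they can. Every sufficiently weakly interacting Gibbs law, on any graph or hypergraph, is the exact output of two steps. For sequences of any dependence strength whose exact denoiser is bounded and exponentially local, including uniformly positive Markov chains and hidden Markov models, a constant number $T$ of steps suffices. Only the last step is modified, and its log probabilities change by $O(T^{-1/2})$, which is the best possible order. No constant depends on the length or the vocabulary. The randomness of the reveal order is essential: some targets that take two random steps need one round per token under every deterministic reveal rule.

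## 1 Introduction

A masked diffusion model starts from a fully masked sequence of length $L$ and fills a random set of positions in each of $T$ steps (Austin et al., 2021; Sahoo et al., 2024). Each position has its own predictor, or head, and positions filled together do not see one another. The standard training target for a head is the true conditional law of its token given the visible tokens. The sampler that uses these heads is called canonical.

Existing analyses measure the resulting error by conditional total correlation and reduce it through the schedule (Lavenant & Zanella, 2025; Chen et al., 2026). For Markov and conditionally mixing sequences, designed reveal orders achieve $O(\log L)$ steps (Bansal et al., 2026; Sheriff, 2026). Our starting point is Anonymous (2026), who compare three errors for independent correlated pairs. The best path error over all heads is $\Theta(L/T)$. The best canonical output error is $\Theta(L/T^2)$, because the output averages over reveal histories. The output error is zero if the mask state carries atomless shared randomness. This leaves a question about the ordinary mask. *Can the average over reveal histories remove the error altogether, with local heads and with $T$ independent of $L$?*

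For one pair, the histories that separate the two tokens can overstate their correlation and so compensate for the histories that reveal them together. When dependencies overlap, each such correction creates new interactions of higher order, which must be corrected in turn. In this paper, we show that these corrections can be completed, with bounds that are uniform in $L$. There are three contributions.

(i) Two steps generate every sufficiently weakly interacting Gibbs law exactly (Theorem 3). For weakly dependent Markov chains, the heads have a closed form that takes one pass over the sequence (Proposition 1).

(ii) For sequences with a bounded and exponentially local denoiser, a small local change to the last step makes the canonical sampler exact once $T$ exceeds a constant (Theorem 4). The dependence need not be weak.

(iii) Deterministic reveal rules need $\lceil\log_2(L+1)\rceil$ rounds for Ising chains and $L$ rounds for mean field Ising laws, whatever their heads (Proposition 5). The order of the correction in (ii) is optimal (Proposition 6).

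## 2 Preliminaries

**Samplers and Errors.** The alphabets $\mathcal X_1,\dots,\mathcal X_L$ are finite, and there is a single mask symbol $\mathsf M$. A schedule consists of positive increments $\Delta_T,\dots,\Delta_1$ with sum one. Steps run from $T$ down to $1$, and each position independently chooses step $t$ with probability $\Delta_t$. The tokens of a step are drawn independently, from heads that depend only on the step and the current state. Revealed tokens never change. We write $\beta=\Delta_1$ for the last increment and $\rho=\sum_t\Delta_t^2$ for the probability that two positions collide.

For a target $p$ and output law $Q_0$, the output error is $D_{\rm KL}(p\|Q_0)$. The path error is the divergence between the true and generated laws of the whole trajectory. A sampler is *exact* if $Q_0=p$.

**Densities and Local Expansions.** All densities are relative to a product law $\pi=\bigotimes_i\pi_i$ with full support. We write $\pi_if$ for the average of $f$ over $x_i$, and $\|f\|$ for the supremum norm.

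A *family* $g=(g_k)_{k\in[L]}$ is a list of functions with expansions $g_k=\sum_{B\ni k}g_{k,B}$. The term $g_{k,B}$ takes the same arguments as $g_k$ and depends only on the positions in its *support* $B$. For $R>1$, set

$$|g|_R=\max_i\sum_k\sum_{B\ni i}R^{|B|}\,\|g_{k,B}\|. \tag{1}$$

In particular, $\|g_k\|\le|g|_R$. If the supports are connected in a graph, a bound on (1) makes the influence of distant positions on $g_k$ decay exponentially.

## 3 Cancelling the Output Error

We begin with an explicit example (Section 3.1). We then show that the last step can steer the output along a prescribed path of laws (Section 3.2), and apply this to weak interactions (Section 3.3) and to strongly dependent sequences (Section 3.4).

### 3.1 Solving a Markov Chain in Closed Form

**Proposition 1 (Explicit heads).** *Let $p$ be a Markov chain with initial law $\pi_1$ and transition densities $1+g_i(x_{i-1},x_i)$, where $\|g_i\|\le1/6$. Take $\Delta_2=\Delta_1=1/2$ and use the heads $\pi_i$ in the first step. In the last step, at state $z$, use the densities $a_1=1$ and*

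$$a_i(x_i,z)=\begin{cases}1,&z_{i-1}=\mathsf M,\\ 1+2\,[1+a_{i-1}(z_{i-1},z)]\,g_i(z_{i-1},x_i),&z_{i-1}\ne\mathsf M.\end{cases}$$

*This sampler is exact.*

*Proof.* By induction $0\le a_i\le2$, and $\pi_ia_i=1$ because $\pi_ig_i=0$. The function $a_i$ depends on $z$ only through $z_{<i}$. Let $\sigma_j=1$ if position $j$ is revealed last, and $\sigma_j=0$ otherwise. Put $w_i=\prod_{j\le i}\frac12a_j^{\sigma_j}$ and $r_i=\sum_{\sigma_{\le i}}w_i$, so that $r_L$ is the output density and $r_1=1$. For $i\ge2$,

$$r_i=\sum_{\sigma_{<i}}w_{i-1}\frac{1+a_i}{2}=r_{i-1}+g_i\sum_{\sigma_{<i-1}}w_{i-2}\frac{1+a_{i-1}}2=r_{i-1}(1+g_i).\qquad\square$$

The factor $1+a_{i-1}$ explains the cancellation. A history in which $x_{i-1}$ is visible supplies its own share of the dependence, and also the share of the matching history in which $x_{i-1}$ is hidden.

### 3.2 Steering the Output through the Last Step

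For a general sampler, define $\sigma$ as above. The state $z$ before the last step has $z_i=\mathsf M$ if $\sigma_i=1$, and $z_i=x_i$ otherwise. Suppose that the visible tokens have density $e^{V(z)}$ given $\sigma$, and that the last heads have densities $e^{u_k(x_k,z_{-k})}$. The output density is then $\sum_\sigma w(x,\sigma)$, where

$$w(x,\sigma)=(1-\beta)^{L-|\sigma|}\beta^{|\sigma|}\exp\Big(V(z)+\sum_k\sigma_ku_k(x_k,z_{-k})\Big). \tag{2}$$

**Theorem 2 (Exact steering).** *For $R>1$ and $N_0\ge0$, there are $\beta_0,c,C>0$ and $R_1>1$, depending only on $(R,N_0)$, with the following property. Suppose that $\beta\le\beta_0$, that $V=\sum_kV_k$, and that $|(V_k)|_R+|u|_R\le N_0$. Let $(r_s)_{0\le s\le1}$ be a $C^2$ path of densities that starts at the output density. Assume that, for each $s$, some family $G^s$ of functions of $x$ satisfies*

$$\partial_sr_s=r_s\sum_nG^s_n,\qquad \pi_n(r_sG_n^s)=0\ \text{ for all }n,\qquad |G^s|_R\le\varepsilon\le c\beta. \tag{3}$$

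*Then there are last heads $e^{u'_k}$ whose output density is exactly $r_1$, with $|u'-u|_{R_1}\le C\varepsilon/\beta$. If all the given supports are connected in a graph, so are those of $u'-u$. For $(R,N_0)=(8,0)$, one can take $\beta_0=1/2$.*

*Proof sketch.* Head $n$ must produce the change $r_sG_n^s$, but $G_n^s$ involves tokens that it cannot see. We transfer the contribution of each history with a hidden token to the history in which that token is visible. The likelihood ratio of this transfer involves further hidden tokens, which leads to a convergent branching expansion. Its norm is controlled by one derivative of the norm of the heads. We absorb that loss by shrinking the weight $R$ along the path. The complete proof is in Appendix B. $\square$

### 3.3 Generating Weak Interactions in Two Steps

Let $p$ have density proportional to $\exp\big(\sum_AH_A(x_A)\big)$, and define its interaction strength by

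$$h=\max_i\sum_{A\ni i}16^{|A|}\,\|H_A\|.$$

**Theorem 3 (Two exact steps).** *There are absolute constants $h_0,C>0$ and $R_1>1$ such that every such $p$ with $h\le h_0$ has an exact sampler with $\Delta_2=\Delta_1=1/2$. The first heads are $\pi_i$, and the last heads have densities $e^{u_i}$ with $|u|_{R_1}\le Ch$. If the sets $A$ are connected in a graph, so are the supports of $u$.*

*Proof sketch.* We apply Theorem 2 with $V=u=0$ along the path $r_s\propto\exp(s\sum_AH_A)$. A geometric series gives a solution of (3) with $|G^s|_8\le7h$. The complete proof is in Appendix C.1. $\square$

The theorem covers Ising laws on any graph when $\max_i\sum_j|J_{ij}|$ is below an absolute constant. One step can produce only a product law, so two steps are optimal for every dependent target in this class.

### 3.4 Correcting the Canonical Sampler

Write the exact denoiser as $\ell_i(x_i,z_{-i})=\log[p(x_i\mid x_S)/\pi_i(x_i)]$, where $S$ is the visible set of $z_{-i}$. Let $K>0$ and $0<\theta<1$. We call a target with full support *$(K,\theta)$-local* if $\|\ell_i\|\le K$ and any change of one entry $z_j$ changes $\ell_i$ by at most $K\theta^{|i-j|}$.

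The constant $K$ may be arbitrarily large. The class contains the correlated pairs and the noisy parity blocks of fixed size studied by Anonymous (2026). It also contains uniformly positive Markov chains and hidden Markov models (Appendix C.4). We use a schedule with a longer last step:

$$\beta=\Delta_1=T^{-1/2},\qquad \Delta_2=\dots=\Delta_T=\frac{1-\beta}{T-1}. \tag{4}$$

**Theorem 4 (Exactness at every length).** *For every $(K,\theta)$, there are $T_0$, $C$ and $R_1>1$ with the following property. Let $p$ be $(K,\theta)$-local, of any length and on any finite alphabets, and let $T\ge T_0$. Use the schedule (4), with canonical heads in the first $T-1$ steps. Then there are last heads $p(x_i\mid x_S)\,e^{v_i(x_i,z_{-i})}$ such that*

$$Q_0=p,\qquad |v|_{R_1}\le C\,T^{-1/2}.$$

*The supports of $v$ are intervals. The path error exceeds that of the canonical sampler on the same schedule by at most $CLT^{-3/2}$.*

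*Proof sketch.* Collisions have probability $O(\beta^2)$, so the canonical output differs from $p$ by a local interaction of size $O(\beta^2)$. Block resampling lets us write the removal of this interaction in the form (3), with $\varepsilon=O(\beta^2)$. The last step can absorb $\varepsilon=c\beta$, which is larger when $T$ is large. The complete proof is in Appendices C.2 and C.3. $\square$

On the pair family, the canonical sampler needs $\Theta(\sqrt{L/\varepsilon})$ steps for output error $\varepsilon$ as $\varepsilon/L\to0$ (Anonymous, 2026). Theorem 4 removes the dependence on both $L$ and $\varepsilon$, and does so throughout the local class.

A bounded window is enough for approximate sampling. In Theorem 4, or in Theorem 3 with connected supports, delete the terms of the last log heads with more than $d$ positions and renormalize. This changes the log output density by $O(Le^{-c'd})$ for a constant $c'>0$. A window of radius $O(\log(L/\varepsilon))$ in the last step therefore gives output error at most $\varepsilon$.

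## 4 Identifying the Necessary Resources

### 4.1 Removing the Randomness of the Order

A *deterministic rule* selects the positions to reveal as a function of the round and the current state. Confidence selection based on the heads is an example. The *treedepth* of a graph is the least number of rounds needed to delete all its vertices, when each round deletes at most one vertex from each remaining component.

**Proposition 5 (Deterministic rules).** *Let $p(x)\propto\exp(J\sum_{ij\in E}x_ix_j)$ on $\{\pm1\}^L$, with $J>0$. An exact sampler with a deterministic rule and arbitrary heads uses at least as many rounds as the treedepth of $([L],E)$.*

*Proof.* The output determines the entire run. A reachable state with visible set $S$ is thus reached exactly when $X_S=x_S$. Exactness forces the next batch to be independent under $p(\cdot\mid x_S)$.

Suppose that the batch contains $i\ne j$ from one component of the masked subgraph. Join them by an induced masked path, and condition further on all spins off the path. The spins on the path then form a binary Markov chain whose transition matrices have positive determinants. Hence $X_i$ and $X_j$ have positive conditional covariance.

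Their conditional means increase with the other spins. Increasing functions have nonnegative covariance under any ferromagnetic Ising law with external fields (Fortuin et al., 1971). The law of total covariance now gives $\operatorname{Cov}(X_i,X_j\mid x_S)>0$, a contradiction. $\square$

Treedepth equals $\lceil\log_2(L+1)\rceil$ for a path and $L$ for a complete graph (Nešetřil & Ossona de Mendez, 2012). On the complete graph with $J=h_0/(256L)$, every deterministic rule must therefore be fully sequential, while two random steps are exact.

### 4.2 Bounding the Size of the Correction

**Proposition 6 (Optimal order).** *Let $p$ consist of independent pairs of fair bits with mismatch probability $\eta/2$, where $0<\eta<1$. Consider an exact sampler with any $T$-step schedule that is canonical before the last step. If its last heads are within total variation $\delta$ of the canonical heads, then $\delta\ge(1-\eta)/(4\sqrt T)$.*

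*Proof.* The canonical output has mismatch probability $\eta/2+(1-\eta)\rho/2$ (Anonymous, 2026, Theorem 2). Couple the two samplers so that each token differs with probability at most $\beta\delta$. Exactness requires $2\beta\delta\ge(1-\eta)\rho/2$. Finally, $\rho\ge\max\{\beta^2,1/T\}\ge\beta/\sqrt T$. $\square$

## 5 Conclusion

The dependence lost by independent updates need not appear in the output. With an ordinary mask and local heads, the errors of different reveal histories cancel exactly after two steps for weak interactions, and after a constant number of steps for local sequences. These are representation results. The constants $h_0$ and $T_0$ are not optimized, and we do not show that a particular training method finds the corrected heads.

## A Extended Related Work

**Designed reveal orders.** Bansal et al. (2026) sample random walks of finite order by bisection. Sheriff (2026) obtains factorization error $\varepsilon$ in $O(\log(L/\varepsilon))$ steps with a dilated schedule, at a fixed correlation length. Proposition 5 shows that no deterministic order removes the logarithm for exact sampling. Theorem 4 removes it under an additional positivity assumption, by using a random order and changing the last heads.

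**Modified heads.** Distillation trains heads for a small step budget (Deschenaux & Gulcehre, 2025), and Amin et al. (2026) analyze changes of temperature. Han (2026) linearizes the canonical sampler at a product law and computes the damping of each interaction. This is the closest calculation that we know to the first order behavior behind Theorem 3. Our construction cancels all orders, uniformly in $L$.

**Shared randomness.** Hayakawa et al. (2024) add a mixture index, and Yoo et al. (2026) add stochastic masks. The latter also bound the conditional factorization error of a single mask from below. Our samplers obey that bound, since it concerns the path. Finitary codings express Gibbs laws as functions of independent variables (van den Berg & Steif, 1999), but do not require a random subset of those variables to appear unchanged in the output.

**Proof techniques.** The transfer between histories is a form of inverse probability weighting (Horvitz & Thompson, 1952). Solving along a path of densities follows Moser (1965), and the shrinking weight comes from Cauchy–Kowalewski arguments (Nirenberg, 1972). Appendix C uses a polymer expansion (Kotecký & Preiss, 1986) and block contraction (Dobrushin & Shlosman, 1985). We prove the versions that we need.

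## B Proof Details for Exact Steering

Choose $\xi_0>1$, $N_1>0$, $\kappa>1$ and $\beta_0\in(0,1)$, in this order, so that

$$\kappa\xi_0<R,\qquad N_0\sum_{m\ge1}m(\xi_0/R)^m\le N_1,\qquad 8N_1(\kappa-1)\le1,\qquad \frac{\beta_0e^{6\kappa N_1}}{1-\beta_0}\le\kappa-1. \tag{5}$$

For $(R,N_0)=(8,0)$, the values $\xi_0=2$, $N_1=1/32$, $\kappa=3$ and $\beta_0=1/2$ work. Put $b=\beta/(1-\beta)$ and $\langle f\rangle=\sum_\sigma wf$, which is a function of $x$. We use (2) also when the heads are not normalized.

### B.1 Recording Expansions by Power Series

We allow expansions $f=\sum_{\nu\in\mathbb N^L}f_\nu$, where $f_\nu$ depends only on positions with $\nu_i>0$. A power series in $y=(y_1,\dots,y_L)$ *majorizes* $f$ if its coefficient of $y^\nu$ is at least $\|f_\nu\|$. Majorants respect sums, products and exponentials. Write $D_j=y_j\partial_{y_j}$. For a vector $F=(F_k)$ of series, define two matrices of series in one variable $\xi$:

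$$F^\circ=\operatorname{diag}\big(F_k(\xi\mathbf 1)\big),\qquad (DF)_{kj}=(D_jF_k)(\xi\mathbf 1).$$

For $A=\sum_mA_m\xi^m$, put $\|A\|_\xi=\sum_m\|A_m\|_*\,\xi^m$, where $\|\cdot\|_*$ is the largest absolute row or column sum. This norm is submultiplicative and invariant under transposition. Entrywise operations satisfy

$$D(F\tilde F)=F^\circ D\tilde F+\tilde F^\circ DF,\qquad De^F=e^{F^\circ}DF. \tag{6}$$

If $F$ has nonnegative coefficients and no constant term, then $\|F^\circ\|_\xi\le\|DF\|_\xi$.

A family $g$ has majorants $F_k=\sum_B\|g_{k,B}\|\prod_{i\in B}y_i$. The coefficient of $\xi^m$ in $DF$ has column sums at most $R^{-m}|g|_R$ and row sums at most $mR^{-m}|g|_R$. Thus

$$\|DF\|_\xi\le|g|_R\sum_{m\ge1}m(\xi/R)^m. \tag{7}$$

Conversely, suppose that $F_k$ majorizes $g_k$ and is divisible by $y_k$. Grouping terms by support gives $|g|_\xi\le\|DF\|_\xi$ for $\xi>1$.

Let $U_k$ be the sum of majorants of $V_k$ and $u_k$, both divisible by $y_k$. Put $N(\xi)=\|DU\|_\xi$ and $\dot N=\xi\,dN/d\xi$. Until the end of Appendix B.2, fix $\xi\in[1,\xi_0]$ with $N\le2N_1$ and $\dot N<\infty$.

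**Lemma 7 (Branching series).** *The equations*

$$Y_j=1+be^{E_j},\qquad E_j=U_j+2\sum_kY_kD_jU_k \tag{8}$$

*have a solution with nonnegative coefficients that does not depend on $\xi$ and satisfies*

$$\|Y^\circ\|_\xi\le\kappa,\quad \|E^\circ\|_\xi\le6\kappa N_1,\quad \|DE\|_\xi\le2N+4\kappa\dot N,\quad \|DY\|_\xi\le(\kappa-1)(2N+4\kappa\dot N).$$

*Proof.* Iterate (8) from $Y=1$, and assume the bounds for the current $Y$. Put $I_j=\sum_kY_kD_jU_k$. The diagonal of $I^\circ$ lists the column sums of $Y^\circ DU$. Hence $\|E^\circ\|_\xi\le N+2\kappa N\le6\kappa N_1$. Next,

$$DI=(DU)^{\top}DY+\Big(\sum_k(Y_kD_iD_jU_k)(\xi\mathbf 1)\Big)_{ji}.$$

The last matrix is symmetric, and its row sums are the column sums of $Y^\circ\,\xi\partial_\xi(DU)$. Its norm is therefore at most $\kappa\dot N$. Since $2N(\kappa-1)\le1/2$,

$$\|DE\|_\xi\le N+2\kappa\dot N+2N\|DY\|_\xi\le2N+4\kappa\dot N.$$

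Now (5) and (6) give the bounds for the next $Y$. The coefficients increase along the iteration, so monotone convergence finishes the proof. $\square$

### B.2 Removing Hidden Tokens

Write $f^{j\leftarrow a}$ for $f$ evaluated at $\sigma_j=a$ with $x$ unchanged, and put $\nabla_jf=f^{j\leftarrow1}-f^{j\leftarrow0}$. By (2),

$$\Lambda_j:=\frac{w^{j\leftarrow1}}{w^{j\leftarrow0}}=b\exp\Big(u_j+\nabla_jV+\sum_{k\ne j}\sigma_k\nabla_ju_k\Big),\qquad \langle\sigma_jf\rangle=\langle(1-\sigma_j)\Lambda_jf^{j\leftarrow1}\rangle. \tag{9}$$

The operator $\nabla_j$ removes terms whose support misses $j$, and it at most doubles the norms of the others. So $2D_jU_k$ majorizes $\nabla_jV_k+\sigma_k\nabla_ju_k$.

**Lemma 8 (Transfer between histories).** *Fix $n$ and $A\subseteq[L]\setminus\{n\}$. Let $f(x_n,z_{-n},x_A)$ depend only on the positions in $\operatorname{supp}\nu$, and suppose that $A\subseteq\operatorname{supp}\nu$. Then some $\varphi(x_n,z_{-n})$ satisfies $\langle\sigma_n\varphi\rangle=\langle\sigma_nf\rangle$ and has majorant $\|f\|\,y^\nu\prod_{j\in A}Y_j$.*

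*Proof.* Set $\sigma_n=1$ throughout. For $O\subseteq[L]\setminus\{n\}$, put $\chi_O=\prod_{i\in O}(1-\sigma_i)$. We prove the statement with $\sigma_n\chi_O$ in place of $\sigma_n$, by downward induction on $|O|$.

If $A\subseteq O$, take $\varphi=\chi_Af$. Otherwise choose $j\in A\setminus O$. By (9),

$$\langle\sigma_n\chi_Of\rangle=\big\langle\sigma_n\chi_{O\cup\{j\}}\big[(1-\sigma_j)f+(1-\sigma_j)\Lambda_jf^{j\leftarrow1}\big]\big\rangle.$$

In both summands, $x_j$ can be read from $z_j$. Expand the exponential in $\Lambda_j$ into products of single terms. Each product needs the hidden values indexed by $A\setminus\{j\}$, and at most one more value $x_k$ for each factor taken from $\sigma_k\nabla_ju_k$. That index $k$ belongs to the support of its factor.

Apply the induction hypothesis to every term. Each additional index costs a factor $Y_k$. Since $Y_k\ge1$ coefficientwise, we may also charge this factor to repeated indices and to $k=n$. The resulting majorants sum to at most

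$$\|f\|\,y^\nu\,(1+be^{E_j})\prod_{i\in A\setminus\{j\}}Y_i=\|f\|\,y^\nu\prod_{i\in A}Y_i.$$

The sums converge absolutely by Lemma 7. Multiplying the result by $1-\sigma_j$ returns us to $\chi_O$ and enlarges no support. $\square$

**Lemma 9 (Linearized correction).** *Let $G$ be a family of functions of $x$ with $|G|_R\le\varepsilon$, and put $r=\langle1\rangle$. There are functions $v_n(x_n,z_{-n})$ such that*

$$\langle\sigma_nv_n\rangle=rG_n-\pi_n(rG_n),\qquad \pi_n(e^{u_n}v_n)=0. \tag{10}$$

*They have majorants $\Psi_n$, divisible by $y_n$ and not depending on $\xi$, with*

$$\|D\Psi\|_\xi\le C_*\frac{\varepsilon}{\beta}(1+\dot N), \tag{11}$$

*where $C_*$ depends only on $(R,N_0)$.*

*Proof.* Let $\Gamma$ be the majorant of $G$ used in (7). We have $rG_n=\langle G_n\rangle=\langle\sigma_n(1+\Lambda_n^{-1})G_n\rangle$. Expand $\Lambda_n^{-1}$ and apply Lemma 8 to each term. This gives $\varphi_n(x_n,z_{-n})$ with $\langle\sigma_n\varphi_n\rangle=rG_n$ and with majorant

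$$(1+b^{-1}e^{E_n})\,\widetilde\Gamma_n,\qquad \widetilde\Gamma_n=\Gamma_n(y_1Y_1,\dots,y_LY_L).$$

Set $v_n=\varphi_n-e^{-u_n}\pi_n(e^{u_n}\varphi_n)$. The second identity in (10) is immediate. The first holds because $\sigma_nwe^{-u_n}$ does not depend on $x_n$. A majorant of $v_n$ is

$$\Psi_n=(1+e^{2U_n})(1+b^{-1}e^{E_n})\,\widetilde\Gamma_n.$$

Let $\bar Y(\xi)$ be the coefficientwise maximum of the series $Y_j(\xi\mathbf 1)$. Its value is $\|Y^\circ\|_\xi\le\kappa$. The chain rule gives $D\widetilde\Gamma=A\,(Y^\circ+DY)$, where $A$ is dominated coefficientwise by $\sum_m(D\Gamma)_m\xi^m\bar Y^{m-1}$. Therefore

$$\|\widetilde\Gamma^\circ\|_\xi\le\|D\Gamma\|_{\kappa\xi},\qquad \|D\widetilde\Gamma\|_\xi\le\|D\Gamma\|_{\kappa\xi}\,(\kappa+\|DY\|_\xi).$$

By (5) and (7), $\|D\Gamma\|_{\kappa\xi}=O(\varepsilon)$. Apply (6) to $\Psi$, and use Lemma 7 and $1+b^{-1}=1/\beta$. Each summand has only one differentiated factor, so the bound is linear in $1+\dot N$. This proves (11). $\square$

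Every factor added in these two lemmas has a support that meets the current support. Connected supports therefore remain connected.

### B.3 Following the Path

*Proof of Theorem 2.* We may assume that $\varepsilon>0$. Put $a=C_*\varepsilon/\beta$, and choose $c$ so that $a\le\min\{N_1,\frac14\log\xi_0\}$. Fix a mesh $\tau$ with $1/\tau$ an integer, and put $\xi_m=\xi_0e^{-am\tau}$.

Start from $u^{(0)}=u$. At stage $m$, apply Lemma 9 with $G=G^{m\tau}$, and set

$$u^{(m+1)}=u^{(m)}+\tau v^{(m)},\qquad U^{(m+1)}=U^{(m)}+\tau\Psi^{(m)}.$$

We claim that $N^{(m)}(\xi_m)\le N_1+am\tau\le2N_1$ for $m\le1/\tau$. For $m=0$, this follows from (5) and (7). If it holds at $m$, then Lemma 9 applies at $\xi_{m+1}<\xi_m$ and gives

$$N^{(m+1)}(\xi_{m+1})\le N^{(m)}(\xi_{m+1})+a\tau\dot N^{(m)}(\xi_{m+1})+a\tau\le N^{(m)}(\xi_m)+a\tau.$$

The last inequality uses $1+a\tau k\le e^{a\tau k}$ on the coefficient of $\xi^k$. This proves the claim.

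Put $R_1=\xi_0^{1/2}$. Since $\xi_m\ge\xi_0^{3/4}$, the claim bounds $\dot N^{(m)}(R_1)$ by a constant. Applying (11) at $R_1$ gives $|v^{(m)}|_{R_1}\le C\varepsilon/\beta$. Hence $|u^{(m)}-u|_{R_1}\le C\varepsilon/\beta$ at every stage.

It remains to let $\tau\to0$ with the target fixed. The implicit constants below may depend on $L$ and on the path, but not on $\tau$. Let $r^{(m)}=\langle1\rangle$ at stage $m$, and define the linear operator $\mathcal A_sf=\sum_n[fG_n^s-\pi_n(fG_n^s)]$. Taylor's formula, (10) and (3) give

$$r^{(m+1)}=r^{(m)}+\tau\mathcal A_{m\tau}r^{(m)}+O(\tau^2),\qquad r_{(m+1)\tau}=r_{m\tau}+\tau\mathcal A_{m\tau}r_{m\tau}+O(\tau^2).$$

The operators $\mathcal A_s$ are uniformly bounded and $r^{(0)}=r_0$, so $r^{(1/\tau)}=r_1+O(\tau)$. By (10), each normalizer $\pi_ne^{u_n}$ changes by $O(\tau^2)$ per stage, and it ends at $1+O(\tau)$.

Expansions indexed by subsets of $[L]$ form a space of finite dimension. Along a subsequence, the expansions of $u^{(1/\tau)}-u$ therefore converge. The limit heads are normalized and have output density $r_1$. They retain the norm bound and the connected supports. $\square$

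## C Proof Details for the Applications

### C.1 Centering a Weak Interaction

*Proof of Theorem 3.* Let $H=\sum_AH_A$ and $r_s=e^{sH}/\mathbb E_\pi e^{sH}$, and assume that $h\le1/16$. The family $F_j=\sum_{A\ni j}H_A$ satisfies $|F|_8\le h$. Entrywise products of families satisfy $|g\tilde g|_8\le2|g|_8|\tilde g|_8$, because a position in a union of two supports lies in one of them.

For an expansion $f=\sum_Bf_B(x_B)$, put $|f|=\max_i\sum_{B\ni i}8^{|B|}\|f_B\|$. Order each $B$, choosing connected initial segments when $B$ is connected. Write $f_B-\mathbb E_\pi f_B$ as the sum of its martingale differences $f_{B,j}$ under $\pi$ in that order. Each $f_{B,j}$ is supported on the initial segment ending at $j$, has norm at most $2\|f_B\|$, and satisfies $\pi_jf_{B,j}=0$.

Put $f^{(j)}=\sum_{B\ni j}f_{B,j}$. Summing the geometric weights of the initial segments gives $|(f^{(j)})|_8\le\frac{16}7|f|\le3|f|$. Now write

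$$f=\text{const}+\sum_jf^{(j)}e^{-sF_j}+f',\qquad f'=\sum_jf^{(j)}(1-e^{-sF_j}).$$

Since $r_se^{-sF_j}$ does not depend on $x_j$, we have $\pi_j(r_sf^{(j)}e^{-sF_j})=0$. The family $(f^{(j)}e^{-sF_j})$ has norm at most $3e^{2h}|f|$, and $|f'|\le3(e^{2h}-1)|f|\le|f|/2$.

Iterate from $f=H$, for which $|H|\le h$. This yields $H=\text{const}+\sum_jG_j^s$, with $\pi_j(r_sG_j^s)=0$ and $|G^s|_8\le6e^{2h}h\le7h$. Taking expectations under $r_s$ identifies the constant as the mean of $H$. Thus $\sum_jG_j^s=\partial_s\log r_s$.

Theorem 2 now applies with $(R,N_0)=(8,0)$, $V=u=0$ and $\beta=1/2$, provided that $h\le h_0:=\min\{1/16,c/14\}$. $\square$

### C.2 Expanding the Collision Error

In Appendices C.2 and C.3, constants depend only on $(K,\theta)$, and $\beta$ is small in terms of them. Let $r$ be the density of $p$, and let $I(i,d)=[i-d,i+d]\cap[L]$. Write $\operatorname{osc}_jf$ for the largest change of $f$ caused by changing position $j$.

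Say that $(f_i)$ has *size $\varepsilon$ and rate $\lambda<1$* if $\|f_i\|\le\varepsilon$ and $\operatorname{osc}_jf_i\le\varepsilon\lambda^{|i-j|}$ for $j\ne i$. Freeze the positions outside $I(i,d)$ and telescope in $d$. This gives an expansion with interval supports and

$$|f|_R\le2\varepsilon\sum_{d\ge0}(2d+1)R^{2d+1}\lambda^d, \tag{12}$$

which is finite when $R^2\lambda<1$.

**Lemma 10 (Canonical densities).** *Put $\lambda=\theta^{1/36}$. Under the schedule (4), the canonical output density is $re^W$, where $W=\sum_IW_I(x_I)$ is a sum over intervals with $\|W_I\|\le C\beta^2\lambda^{|I|}$. The function $V$ in (2) is the sum of a family of size $C$ and rate $\lambda$.*

*Proof.* Give the positions independent uniform labels in $[0,1]$. Assign steps by cutting $[0,1]$ into consecutive intervals of lengths $\Delta_T,\dots,\Delta_1$. Fix $x$. Let $z^i$ show the tokens from steps before that of $i$, and let $\hat z^i$ show all tokens whose label is smaller than that of $i$. The chain rule gives $r(x)=\exp\sum_i\ell_i(x_i,\hat z^i)$ for all labels. Hence

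$$e^{W}=\mathbb E\prod_i(1+\delta_i),\qquad 1+\delta_i=\exp\big(\ell_i(x_i,z^i)-\ell_i(x_i,\hat z^i)\big). \tag{13}$$

Mask both contexts outside $I(i,d)$ and telescope in $d$. We obtain $\delta_i=\sum_{d\ge1}\delta_{i,d}$ with $\|\delta_{i,d}\|\le C\theta^d$. The term $\delta_{i,d}$ depends only on the labels and tokens in $I(i,d)$. It vanishes unless $i$ collides with another position in that window.

*Grouping the terms.* Expand (13), and group each product into components of overlapping windows. By independence, $e^W=Z_{1,L}$, where $Z_{i,j}$ is the sum of $\prod\zeta(I)$ over all collections of disjoint intervals in $[i,j]$. Here $\zeta(I)$ is the sum of $\mathbb E\prod\delta_{i,d_i}$ over connected collections of windows with distinct centers and union $I$.

Consider such a collection with $k$ centers. Choose a collision partner for each center, in at most $\prod2d_i$ ways. The resulting graph has at least $\max(k,2)$ vertices and no isolated vertex. A component with $n$ vertices shares one step with probability $\sum_t\Delta_t^n\le\rho^{n/2}\le(2\beta)^n$, since (4) gives $\rho\le2\beta^2$. Also $|I|\le3\sum d_i$. With $C_1=\sum_d2dC\theta^{d/2}$ and $n=|I|$, we get

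$$|\zeta(I)|\le\theta^{n/6}\sum_{k\ge1}\binom nkC_1^k(2\beta)^{\max(k,2)}\le4\beta^2\theta^{n/6}\big[nC_1+n^2C_1^2(1+2\beta C_1)^n\big]\le\omega\lambda^{3n},$$

where $\omega=C\beta^2$ and the last inequality uses that $\beta$ is small.

*Taking logarithms.* Put $q_{i,j}=Z_{i,j}/Z_{i,j-1}$ and $q_{j+1,j}=1$. Splitting according to the interval that covers $j$ gives

$$q_{i,j}=1+\sum_{k=i}^j\frac{\zeta([k,j])}{q_{i,k}\cdots q_{i,j-1}}.$$

For small $\omega$, induction on $j$ gives $|q_{i,j}-1|\le\omega\sum_{n\ge1}\lambda^{2n}\le1-\lambda$. In particular, all the ratios are defined and are at least $\lambda$.

Set $W_{[i,j]}=\log q_{i,j}-\log q_{i+1,j}$. These terms sum to $\log Z_{1,L}$, and each depends only on $x_{[i,j]}$. Suppose that $|W_{[i,m]}|\le2\omega\lambda^{m-i}$ for $m<j$. Subtracting the two recursions gives

$$|W_{[i,j]}|\le\lambda^{-1}\Big(\omega\lambda^{2(j-i+1)}+\sum_{n\ge1}\omega\lambda^{2n}\cdot2n\omega\lambda^{j-i-n}\Big)\le2\omega\lambda^{j-i}$$

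for small $\omega$. Induction proves the bound on $W$.

*The state before the last step.* Condition on $\sigma$, and let $S$ be the visible set. The argument for (13) gives

$$V(z)=\log\frac{p(x_S)}{\pi(x_S)}+\log\mathbb E\Big[\prod_{i\in S}(1+\delta_i)\,\Big|\,\sigma\Big].$$

The chain rule from left to right writes the first term as the sum of a family of size $K$ and rate $\theta$. In the second term, the labels remain independent, and the visible positions choose uniformly among $T-1$ steps. Their collision probability is $1/(T-1)\le2\beta^2$. The preceding expansion therefore applies, with terms that depend on $z_I$. $\square$

### C.3 Centering the Collision Error

Let $p_s$ have density $r_s\propto re^{(1-s)W}$. This smooth path runs from the canonical output to $p$, and $\partial_s\log r_s=-(W-\mathbb E_{p_s}W)$.

**Lemma 11 (Local centering).** *There is a family $G^s$, of size $C\beta^2$ and rate $\lambda^{1/16}$, that satisfies the two equations in (3).*

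*Proof.* We choose a block length $n_0$ below. Until then, $C'$ denotes a constant that may also depend on $n_0$. Use the $L'=L+n_0-1$ blocks $[k,k+n_0-1]\cap[L]$, for $2-n_0\le k\le L$, counted with multiplicity. Each position lies in $n_0$ blocks.

For a block $B$, let $\psi_B$ be the conditional density of $x_B$ given $x_{B^c}$ under $p_s$, and let $\mathbb E_B$ be the corresponding conditional expectation. By locality and Lemma 10, $\log r_s$ has first differences at most $C$. Its mixed second differences in positions $i,j$ are at most $C\lambda^{|i-j|}$. It follows that

$$\|\log\psi_B\|\le Cn_0,\qquad \operatorname{osc}_i\log\psi_B\le C\lambda^{\operatorname{dist}(i,B)}\quad(i\notin B). \tag{14}$$

*Coupling a block.* Take two boundary conditions that differ only at $i\notin B$. Generate $B$ under both, starting from the end farthest from $i$ and using a maximal coupling at each position. Given agreement so far, the probability of disagreement at $j$ has two bounds.

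- It is at most $K\theta^{|i-j|}+Cn_0\beta^2$. This follows from the locality of $p$, because the conditional log densities of the block under $p_s$ and $p$ differ by $O(n_0\beta^2)$.
- It is at most $C'\lambda^{|i-j|}$, by (14).

Since $\min(a,a')\le\sqrt{aa'}$, this probability is at most $(K+C'\beta)\lambda^{|i-j|/2}$. Put $\mu=\lambda^{1/4}$ and $C_0=(K+1)/(1-\mu^2)$. If $C'\beta\le1$, summing over the first disagreement shows that the two blocks differ at $j$ with probability at most $C_0\mu^{2|i-j|}$. Therefore

$$\operatorname{osc}_i(\mathbb E_Bf)\le\operatorname{osc}_if+C_0\sum_{j\in B}\mu^{2|i-j|}\operatorname{osc}_jf\quad(i\notin B), \tag{15}$$

and the left side is zero for $i\in B$. Now fix an integer $n_0\ge1+2C_0\sum_{d\ge1}d\mu^d$, and then take $\beta$ small enough that $C'\beta\le1$.

*Decomposing into blocks.* Let $P$ be the average of the $L'$ operators $\mathbb E_B$, and put $\|f\|_{(n)}=\sum_i\mu^{-|i-n|}\operatorname{osc}_if$. At most $|i-j|$ blocks contain $j$ and omit $i$. Summing (15) therefore gives

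$$\|Pf\|_{(n)}\le\Big(1-\frac{n_0-2C_0\sum_dd\mu^d}{L'}\Big)\|f\|_{(n)}\le\Big(1-\frac1{L'}\Big)\|f\|_{(n)}.$$

Let $W_n$ be the sum of the terms $W_I$ whose interval ends at $n$, and define

$$\phi_n=\frac1{L'}\sum_{k\ge0}P^k(W_n-\mathbb E_{p_s}W_n).$$

The series converges, because $P$ preserves means and $\|f\|\le\|f\|_{(n)}$ when $f$ has mean zero. We have $\|\phi_n\|_{(n)}\le\|W_n\|_{(n)}\le C\beta^2$. With $F_B=\sum_n(\phi_n-\mathbb E_B\phi_n)$, we obtain

$$W-\mathbb E_{p_s}W=\sum_BF_B,\qquad \mathbb E_BF_B=0.$$

The $n$th summand of $F_B$ has norm at most $C\beta^2\mu^{\operatorname{dist}(n,B)}$. By (15), its oscillation at $i$ is also at most $C\beta^2\mu^{|i-n|}$. The larger of these two exponents is at least $\frac12\operatorname{dist}(n,B)+\frac14\operatorname{dist}(i,B)$. Summing over $n$ gives

$$\|F_B\|\le C\beta^2,\qquad \operatorname{osc}_iF_B\le C\beta^2\mu^{\operatorname{dist}(i,B)/4}. \tag{16}$$

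*Decomposing into positions.* For $j\in B$, define

$$F_{B,j}=\psi_B^{-1}\,(\mathrm{Id}-\pi_j)\Big(\prod_{k\in B,\ k<j}\pi_k\Big)(\psi_BF_B).$$

These terms telescope to $F_B$, since averaging $\psi_BF_B$ over all of $B$ gives $\mathbb E_BF_B=0$. Moreover, $\pi_j(r_sF_{B,j})=0$, because $r_s/\psi_B$ does not depend on $x_B$. Take $G_j^s=-\sum_{B\ni j}F_{B,j}$. Its size and rate follow from (14) and (16), as $n_0$ is constant. $\square$

*Proof of Theorem 4.* Choose $R>1$ with $R^2\lambda^{1/16}<1$, and take $u=\ell$. Lemma 10 and (12) give $|(V_k)|_R+|u|_R\le N_0$ for a constant $N_0$. Lemma 11 and (12) give $|G^s|_R\le C\beta^2$. For $T\ge T_0$, we have both $\beta\le\beta_0$ and $C\beta^2\le c\beta$. Theorem 2 supplies exact heads with interval supports and $|v|_{R_1}\le C\beta$.

By the chain rule, changing the last heads adds $-\sum_i\mathbb E[\sigma_iv_i]$ to the path error, with expectation under the true path law. Given a state with $\sigma_i=1$, normalization gives $\mathbb Ee^{v_i}=1$. Hoeffding's lemma then gives $0\le-\mathbb Ev_i\le\|v_i\|^2/2$. The total increase is at most $CL\beta^3=CLT^{-3/2}$. $\square$

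### C.4 Verifying Locality for Markov Models

Suppose that the initial and transition densities of a Markov chain lie in $[\delta,1/\delta]$, where $0<\delta<1$. Given any visible set, the posterior density at $i$ is the normalized product of a forward and a backward message. Each message varies by a factor of at most $\delta^{-2}$, so $\|\ell_i\|\le4\log(1/\delta)$.

Consider the projective distance $\max\log(f/g)-\min\log(f/g)$. Each transition maps nonzero nonnegative vectors into a set of diameter at most $4\log(1/\delta)$. By Birkhoff (1957), it therefore contracts this distance by a factor of at most $(1-\delta^2)/(1+\delta^2)$. Multiplication by a common observation likelihood does not increase the distance.

A change of $z_j$ reaches position $i$ through $|i-j|$ transitions. The chain is thus $(K,\theta)$-local, with constants that depend only on $\delta$.

For a hidden Markov model with such a hidden chain, the same argument controls the posterior of the hidden state. If the emission densities also lie in $[\delta,1/\delta]$, averaging them against that posterior gives both locality conditions for the observed tokens.
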